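# Certifying many causal genotype-phenotype relationships with a sublinear number of parent-child trios

Claude

*Autonomous unpublished manuscript*

**Abstract:** A genome-wide association study (GWAS) can find thousands of loci, but it cannot show that they are causal. Parent-child trios supply the missing randomization. However, when $M$ loci share a fixed amount of heritability, testing any one of them takes of order $M$ trios. We show that the list can be certified with far fewer. We construct an upper confidence bound on the proportion of GWAS findings that have no causal transmission effect. It is valid at every sample size for any bounded trait, with unphased genotypes, arbitrary linkage disequilibrium and recombination, and an arbitrarily confounded GWAS. When the GWAS is accurate and its loci are weakly correlated, order $\sqrt M$ trios suffice to report all $M$ loci with control of the false discovery proportion. Under confounding the number is $M^{1-1/(2k)}$, where the integer $k$ is determined explicitly by the pattern of confounding and the target error rate. We prove that these orders are optimal. With fewer trios, no valid procedure can reliably report a positive fraction of the loci, even given a GWAS of unlimited size.

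**Keywords:** causal inference, false discovery proportion, genome-wide associations, moment problem, sample complexity, transmission mean test

## 1 Introduction

Geneticists would like to know which of the associations they have found are causal. Tang, Cabreros and Storey [1] showed that the transmission mean test (TMT) and the transmission disequilibrium test (TDT) [2] address this question within the potential outcomes framework. The TMT has since been extended to nuclear families [3], and related tests localize causal regions from phased data [4]. Because trios are scarce, the authors of [1] propose to select candidates in a large GWAS and validate them in the available trios.

For a polygenic trait, this plan meets a problem of scale. The GWAS of height has reported more than 12,000 variants [5]. If $M$ loci each explain a fraction of order $1/M$ of the variance, then a transmission test of one locus needs of order $M$ trios, even without a multiplicity correction. This suggests that the family study must grow in proportion to the GWAS it is meant to check.

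Family studies therefore often pool across loci, using sign concordance [6] or the correlation between direct and population effects [7]. Empirical Bayes methods combine family and population estimates through a fitted distribution of biases [8]. These analyses do not give a finite-sample, model-free limit on the number of false causal claims.

A separate literature estimates the proportion of true null hypotheses [9–11]. The closest work to ours is by Brennan, Vinayak and Jamieson [12], who showed that non-null effects can be counted when they are too weak to be identified. They assume independent statistics from a known parametric family, and obtain matching bounds for a two-point Gaussian mixture. Their estimation rate corresponds to our case $k=1$. The same square-root phenomenon appears in honest confidence balls [13] and in the estimation of explained variance [14]. In linear models, Fan, Shen, Wang and Wu [15] estimate the moments of a coefficient prior from sublinear samples, and Carpentier and Verzelen [16] test sparsity when the hypothesized number of nonzero coefficients is below the sample size. In a trio study the statistics share one trait, their dependence is unknown, and a linear model is the kind of assumption that randomization was meant to avoid.

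Here we determine how many trios are needed to turn a GWAS into a list of causal discoveries. If the predicted effects have size $\delta$, the answer is

$$
J^*=\delta^{-2}M^{-1/(2k)},\tag{1}
$$

compared with $\delta^{-2}$ for a single locus. We first construct a certificate that is valid in every population (Theorem 1). We then show that it attains (1) without knowing $k$ (Theorem 2), and that no procedure improves on (1) (Theorem 3). The proofs use U-statistics [17], the duality of moment problems [18], and moment matching [19, 20]. Two further steps are needed. A self-bounding variance inequality removes every assumption on the dependence among loci from the validity guarantee. An interpolation argument gives the lower bound, with no logarithmic loss, when there are far fewer trios than causal loci.

## 2 Theory and Methods

### 2.1 Data structure and method overview

**Trio data.** We observe $J$ trios at $M$ autosomal candidate loci. The maternal, paternal and child genotypes at locus $i$ are $Z_i^m,Z_i^p,G_i\in\{0,1,2\}$. The child's trait is $Y\in[-1,1]$. An unbounded trait may be replaced by any bounded transformation chosen in advance. A second subscript $j$ denotes the trio. Define

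$$
X_i=G_i-\tfrac12(Z_i^m+Z_i^p)\in[-1,1],\qquad \tau_i=\mathbb E[X_iY].
$$

In the notation of [1], $2X_i=W_1-W_0$. The sample mean of $X_iY$ is thus a rescaled, uncentered TMT statistic.

**GWAS predictions.** A separate study supplies the candidates and a nonzero prediction $\theta_i$ of each $\tau_i$. A natural choice is half the estimated covariance of $G_i$ and $Y$. We condition on that study and treat the $\theta_i$ as arbitrary constants. Put

$$
\delta=\min_i|\theta_i|,\qquad t_i=\tau_i/\theta_i .
$$

Then $t_i=1$ when the GWAS is right, and $t_i=0$ when the association is entirely spurious.

**Overview.** A polygenic score estimates an average of the $t_i$. It cannot distinguish a correct list from one in which half the effects are zero and the other half are doubled. Higher moments can. A product of the values $X_iY/\theta_i$ from $r$ different trios is unbiased for $t_i^r$. Averaging such products over loci estimates the $r$th moment accurately long before any single $t_i$ can be estimated. We report the list when every distribution compatible with these moments puts little mass on the null values.

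### 2.2 Model assumptions and potential outcomes

Let $\Omega$ collect the parental genomes and all other variables unaffected by the two meioses. The trait is an arbitrary function of $\Omega$ and the transmitted chromosomes. The *complement* of a transmitted chromosome carries, at each position, the parental copy that was not transmitted.

**Assumption 1.** *The trios are independent draws from one population.*

**Assumption 2.** *Given $\Omega$, the joint law of the transmissions is unchanged when any one transmitted chromosome is replaced by its complement.*

Assumption 2 is Mendel's law of segregation. Population structure, assortative mating, parental effects, epistasis and crossover interference are all unrestricted.

Suppose that parent $s\in\{m,p\}$ is heterozygous at locus $i$. Exactly one of the transmitted chromosome and its complement carries allele $a\in\{0,1\}$ there. Let $Y_i^s(a)$ be the child's potential outcome on receiving that chromosome, with all other transmissions held fixed.

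**Lemma 1.** *Under Assumption 2,*

$$
\tau_i=\frac14\sum_{s\in\{m,p\}}\mathbb E\big[\mathcal I(Z_i^s=1)\,\{Y_i^s(1)-Y_i^s(0)\}\big].
$$

All lemmas are proved in Appendix A. Lemma 1 shows that $\tau_i$ is always a causal contrast. Under the trait model and the assumptions of Theorem 1 in [1], $\tau_i\ne0$ exactly when locus $i$ is directly causal. In general it may also reflect linked variants [21], which [1] calls causal linkage. Section 2.8 treats direct causality in the presence of linkage.

**Definition 1 (Profile and validity).** The *profile* $F_M$ is the empirical distribution of $t_1,\dots,t_M$. Fix a nonempty closed *null set* $\mathcal N\subset\mathbb R$ and levels $q,\alpha\in(0,1)$. The false discovery proportion of a reported set $D$ of loci is

$$
\mathrm{FDP}(D)=\frac{|\{i\in D:t_i\in\mathcal N\}|}{\max(|D|,1)}.
$$

A procedure is *valid* if $\mathbb P(\mathrm{FDP}(D)>q)\le\alpha$ in every population.

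A valid procedure has false discovery rate at most $q+\alpha$. Taking $\mathcal N=\{0\}$ certifies nonzero effects. Taking $\mathcal N=(-\infty,1/2]$ certifies effects that have the predicted sign and more than half the predicted size.

### 2.3 The order of a profile

**Definition 2 (Order).** For a compactly supported distribution $F$ and $k\ge0$, let

$$
\lambda_k(F)=\inf\Big\{\int p\,dF:\ p\text{ a polynomial},\ \deg p\le 2k,\ p\ge\mathcal I_{\mathcal N}\text{ on }\mathbb R\Big\}.
$$

We say that $F$ has *order $k$* at level $q$ if $\lambda_k(F)<q<\lambda_{k-1}(F)$.

**Lemma 2.** *The sequence $\lambda_k(F)$ is nonincreasing, starts at $\lambda_0(F)=1$, and converges to $F(\mathcal N)$.*

An order therefore exists for every $q\in(F(\mathcal N),1)$ other than the values $\lambda_k(F)$ themselves. When $\mathcal N=\{0\}$, the number $\lambda_k(F)$ is the Christoffel function of $F$ at zero, that is, the minimum of $\int Q^2dF$ over polynomials with $\deg Q\le k$ and $Q(0)=1$. In particular, unless $F$ is concentrated at zero,

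$$
\lambda_1(F)=1-\frac{(\int t\,dF)^2}{\int t^2\,dF}.
$$

A GWAS that is correct up to an unknown nonzero common factor thus has order one at every level.

### 2.4 Unbiased moment estimates and their sampling variance

For a vector or matrix $x$ with $n$ entries, write $\|x\|_d=(n^{-1}\sum_a|x_a|^d)^{1/d}$. This normalized entrywise norm is nondecreasing in $d$. The Euclidean norm is written $|x|$. For vectors $W_1,\dots,W_J\in\mathbb R^n$ and $1\le r\le J$, define

$$
U_r(W)=\frac1n\sum_{i=1}^n\binom Jr^{-1}\sum_{j_1<\dots<j_r}W_{ij_1}\cdots W_{ij_r}.
$$

The inner sum is an elementary symmetric polynomial, so $U_r$ takes $O(nJr)$ operations to compute. Also define

$$
v_r(x,\kappa)=(x^2+r\kappa)^r-x^{2r}.
$$

**Lemma 3.** *Let the $W_j$ be bounded, independent and identically distributed, with mean $b$ and covariance matrix $\Sigma\preceq S$. For $r\le\min(d,J)$,*

$$
\mathbb E[U_r(W)]=\frac1n\sum_i b_i^r,\qquad \mathbb V(U_r(W))\le v_r\big(\|b\|_d,\ \|S\|_d/J\big).
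$$

We apply Lemma 3 to $V-1$, where

$$
V_{ij}=X_{ij}Y_j/\theta_i,\qquad s_d=\big\|\mathbb E[V_1V_1^{\mathsf T}]\big\|_d,
$$

and $V_j$ denotes the vector for trio $j$. All dependence among loci then enters through the single number $s_d$. The next lemma shows that the trios themselves bound $s_d$, even when $J$ is much smaller than $M$. Let $V\otimes V$ denote the vectors $(V_{ij}V_{lj})_{i,l}\in\mathbb R^{M^2}$.

**Lemma 4.** *Let $d\le J$ be even and let $\gamma\in(0,1)$.*

*(A) The statistic $U_d(V\otimes V)$ is nonnegative and unbiased for $s_d^d$. With probability at least $1-\gamma$,*

$$
s_d\le\max\Big\{\big(2U_d(V\otimes V)\big)^{1/d},\ \frac{8d^2}{\gamma J\delta^2}\Big\}.\tag{2}
$$

*(B) For every trait, $s_d\le\delta^{-2}\|\mathbb E[XX^{\mathsf T}]\|_d$.*

### 2.5 Proposed certificate

**Definition 3 (Transmission moment certificate).** For each even $d$ with $2\le d\le J$, put $\gamma_d=\alpha2^{-d/2}/(d+1)$. Let $\hat\kappa_d$ be the right side of (2), with $\gamma=\gamma_d$, divided by $J$. Let $\mathcal F_d$ be the set of finitely supported distributions $\nu$ satisfying

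$$
\Big(U_r(V-1)-\int(t-1)^r\,d\nu\Big)^2\le\frac{v_r(T_d(\nu),\hat\kappa_d)}{\gamma_d},\qquad r=1,\dots,d,\tag{3}
$$

where $T_d(\nu)=(\int(t-1)^d\,d\nu)^{1/d}$. With the convention $\sup\emptyset=0$, define

$$
\hat\pi_0=\min_d\ \sup_{\nu\in\mathcal F_d}\nu(\mathcal N).
$$

The certificate reports all $M$ loci if $\hat\pi_0\le q$, and reports none otherwise.

**Theorem 1.** *Under Assumption 1, for all $J\ge2$, all $M$ and all nonzero predictions,*

$$
\mathbb P\big(F_M(\mathcal N)\le\hat\pi_0\big)\ge1-\alpha .
$$

*The bound holds simultaneously for all null sets. In particular, the certificate is valid.*

*Proof.* Fix $d$. The vector $V_j-1$ has mean $t-1$, and its covariance matrix is at most $\mathbb E[V_jV_j^{\mathsf T}]$. Also $\|t-1\|_d=T_d(F_M)$. Consider (3) with $\nu=F_M$ and with $s_d/J$ in place of $\hat\kappa_d$. By Lemma 3 and Chebyshev's inequality, each of these $d$ inequalities fails with probability at most $\gamma_d$.

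By Lemma 4, $s_d/J\le\hat\kappa_d$ except with probability $\gamma_d$. Since $v_r$ increases in its second argument, $\mathbb P(F_M\notin\mathcal F_d)\le\alpha2^{-d/2}$. Summing over even $d$ shows that, with probability at least $1-\alpha$, the profile $F_M$ belongs to every $\mathcal F_d$. These sets do not depend on $\mathcal N$. ∎

### 2.6 A sufficient number of trios

We now let $M\to\infty$. The population, the predictions and $J$ may all depend on $M$. A sequence of populations has *limiting profile* $F$ if the $t_i$ are uniformly bounded and $F_M\to F$ weakly. It is *regular* if, in addition,

$$
M\delta^2=O(1),\qquad \frac1M\sum_{i,l}\big(\mathbb E[X_iX_l]\big)^2=O(1).
$$

The first condition is the polygenic scaling. The second says that the transmissions at the candidates have a bounded mean linkage disequilibrium score.

**Theorem 2.** *Suppose that the limiting profile $F$ satisfies $\lambda_k(F)<q$. The certificate reports all $M$ loci with probability tending to one under either of the following conditions.*

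*(A) $J\to\infty$, $\ J\delta\to\infty$, and $\|\mathbb E[XX^{\mathsf T}]\|_{2k}/(J\delta^2)\to0$.*

*(B) The sequence is regular and $J/J^*\to\infty$, with $J^*$ as in (1).*

*Proof.* Put $d=2k$ and assume (A). Lemma 4(B) gives $s_d/J\to0$. Since $U_d(V\otimes V)$ is nonnegative with mean $s_d^d$, Markov's inequality and $J\delta\to\infty$ give $\hat\kappa_d\to0$ in probability. Lemma 3 gives $U_r(V-1)\to\int(t-1)^r\,dF$ in probability for each $r\le d$.

By the mean value theorem, $v_r(T,\kappa)\le r^2\kappa(T^2+r\kappa)^{r-1}$. Suppose that $\hat\kappa_d\le1$ and $\nu\in\mathcal F_d$, and put $T=T_d(\nu)$. The case $r=d$ of (3) yields

$$
T^d\le|U_d(V-1)|+C(1+T)^{d-1},
$$

where $C$ depends only on $d$ and $\alpha$. Hence, with probability tending to one, $T$ is bounded by a constant uniformly over $\mathcal F_d$. All the right sides of (3) are then $O(\hat\kappa_d)$. The first $d$ moments of $\nu$ therefore converge in probability to those of $F$, uniformly over $\mathcal F_d$.

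Choose a polynomial $p\ge\mathcal I_{\mathcal N}$ of degree at most $d$ with $\int p\,dF<q$. With probability tending to one, every $\nu\in\mathcal F_d$ satisfies $\nu(\mathcal N)\le\int p\,d\nu<q$. This proves the claim under (A).

Under (B), the entries of $\mathbb E[XX^{\mathsf T}]$ lie in $[-1,1]$, so

$$
\|\mathbb E[XX^{\mathsf T}]\|_d^d\le\|\mathbb E[XX^{\mathsf T}]\|_2^2=O(1/M).
$$

Moreover, $J\delta\ge(J/J^*)/(\delta\sqrt M)\to\infty$ and $\delta\to0$. Thus (A) holds. ∎

### 2.7 A necessary number of trios

**Populations that no GWAS can distinguish.** Fix $B\ge1$ and suppose that $M\delta^2\le1/(8\pi^2B^2)$. We construct one population for each $t\in\mathbb R^M$ with $\max_i|1-t_i|\le B$.

Give every parental gene copy an independent standard normal value. Its observed allele is 1 if that value is positive and 0 otherwise. Meiosis follows any fixed law satisfying Assumption 2, independently of the values. Let $g_i$ be the sum of the two transmitted values at locus $i$ and $n_i$ the sum of the two untransmitted values, each divided by $\sqrt2$. Put

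$$
\beta=\sqrt2\sin(\pi\delta),\quad \eta_i=\sqrt2\sin\big(\pi\delta(1-t_i)\big),\quad v=1-M\beta^2,\quad \sigma^2=v-|\eta|^2 .
$$

With $c=\sqrt2\pi B\delta$, we have $|\eta_i|\le c$, $\ Mc^2\le1/4$, $\ 3/4\le v\le1$ and $\sigma^2\ge1/2$. For an independent standard normal variable $e$, let

$$
Y=\operatorname{sign}(L),\qquad L=\sum_i(\beta-\eta_i)g_i+\sum_i\eta_i(g_i+n_i)+\sigma e.\tag{4}
$$

This is an additive liability threshold model. Its second sum depends only on the parents and acts as a confounder, as in the simulations of [1]. When $t_i=0$, the transmission at locus $i$ has no effect at all.

**Lemma 5.** *In population (4):*

*(A) $\tau_i=\delta t_i$, $\ \mathbb C(G_i,Y)=2\delta$, and $\mathbb E[XX^{\mathsf T}]=I/4$.*

*(B) The joint law of the child's genotypes and trait does not depend on $t$.*

*(C) Let $R=\sum_i\eta_in_i+\sigma e$. The phased trio and its trait are a function of $(n,R)$ and of variables that are independent of $(n,R)$ and whose law does not depend on $t$.*

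Changing one coordinate of $t$ shifts $R$ by $O(\delta)\,n_i$ and changes its conditional variance by $O(\delta^2)$. The Kullback–Leibler divergence for $J$ trios is therefore $O(J\delta^2)$. So when $J^*\ll J\ll\delta^{-2}$, the certificate reports every locus although no single locus can be tested with nontrivial power.

**Three steps.** The first lemma finds a profile that imitates $F$ but has too many nulls. The second shows that the trios cannot detect the imitation. The third shows that they cannot be used to select a cleaner sublist.

**Lemma 6.** *Suppose that $F(\mathcal N)<q'<\lambda_{k-1}(F)$. There is a finite set $E\subset\mathbb R$ such that, for all small $\delta>0$, some distribution $\nu_\delta$ on $E$ has $\nu_\delta(\mathcal N)\ge q'$ and gives $\sin(\pi\delta(1-t))$ the same first $2k-1$ moments as $F$ does.*

**Lemma 7.** *Let $H_0,H_1$ be distributions on $[-c,c]$ with the same first $2k-1$ moments. Let $P_H$ be the law of $(n,R)$ for all $J$ trios when the $\eta_i$ are first drawn independently from $H$. If $Jc^2\le1/32$, then*

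$$
\mathrm{TV}(P_{H_0},P_{H_1})\le C_k\Big(\sqrt M\,(Jc^2)^k+\sqrt{Jc^2}\Big),
$$

*where $C_k$ depends only on $k$.*

**Lemma 8.** *Draw the $t_i$ in (4) independently from a distribution with mass at least $q'>q$ on $\mathcal N$. For every procedure $D$ and every $\varepsilon>0$,*

$$
\mathbb P\big(|D|\ge\varepsilon M,\ \mathrm{FDP}(D)\le q\big)\le\frac{JMc^2+\log2}{2(q'-q)^2\varepsilon M}.
$$

**Theorem 3.** *Let $F$ have order $k$ at level $q$. There is a constant $c_0>0$, depending only on $F$, $q$ and $\mathcal N$, with the following property. Suppose that $\theta_i=\delta$ for all $i$, that $M\delta^2\le c_0$, and that $J/J^*\to0$. Take any $\varepsilon>0$ and any sequence of valid procedures. They may use phased genotypes and the exact population law of $(G_1,\dots,G_M,Y)$. Then there is a regular sequence of populations with limiting profile $F$, and with $\theta_i=\mathbb C(G_i,Y)/2$, along which*

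$$
\limsup_{M\to\infty}\ \mathbb P(|D|\ge\varepsilon M)\le\alpha .
$$

*If instead $q<F(\mathcal N)$, the same conclusion holds whenever $J\delta^2\to0$.*

The value $\alpha$ is attained by ignoring the data and reporting everything with probability $\alpha$.

*Proof.* Choose $q'\in(q,\lambda_{k-1}(F))$. Since $F(\mathcal N)\le\lambda_k(F)<q$, Lemma 6 applies. Choose $B\ge1$ to bound $|1-t|$ on $E$ and on the support of $F$, and put $c_0=1/(8\pi^2B^2)$. Note that $\delta\to0$ and $Jc^2\to0$. By Lemma 5(B), the population law supplied to the procedure is the same for every $t$.

First draw the $t_i$ independently from $\nu_\delta$. Validity and Lemma 8 give

$$
\mathbb P(|D|\ge\varepsilon M)\le\alpha+o(1).\tag{5}
$$

Now draw them from $F$ instead. The two induced laws of $\eta_i$ have the same first $2k-1$ moments. By Lemmas 5(C) and 7, the two laws of the data differ in total variation by

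$$
O\big((J/J^*)^k+\sqrt{J\delta^2}\big)=o(1).
$$

So (5) also holds under $F$.

By the law of large numbers, there are $\varepsilon_M\to0$ such that $F_M$ is within Lévy distance $\varepsilon_M$ of $F$ with probability tending to one. Hence there are deterministic vectors $t^{(M)}$ with this property for which (5) holds. By Lemma 5(A), they define the required regular sequence.

If $q<F(\mathcal N)$, choose $B$ from the support of $F$ alone. Lemma 8 with $q'=F(\mathcal N)$ then gives (5) directly under $F$, and the proof ends in the same way. ∎

### 2.8 Direct causality in the presence of linkage

Theorems 1 and 2(A) use only that the pairs $(X,Y)$ are independent, identically distributed and bounded by one. They therefore apply to affected-only trios, with $Y\equiv1$ and all expectations taken among affected children. They also apply to local scores, which condition on flanking inheritance as in [4, 22].

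For the latter, assume that haplotypes are phased and that inheritance follows Haldane's model with a known map, independently of $\Omega$. Let the candidates lie in disjoint open intervals $\mathcal R_1,\dots,\mathcal R_M$, with inheritance observed at the endpoints. Let $\mathcal G_i$ be generated by $\Omega$ and the inheritance outside $\mathcal R_i$. Define

$$
X_i^{\rm loc}=\tfrac12\big(G_i-\mathbb E[G_i\mid\mathcal G_i]\big),\qquad w=\max_i\mathbb E[(X_i^{\rm loc})^2].
$$

**Corollary 1.** *Apply the certificate to $X^{\rm loc}$, with $0\in\mathcal N$ and with $\theta_i$ predicting $\mathbb E[X_i^{\rm loc}Y]$. With probability at least $1-\alpha$, at most a fraction $\hat\pi_0$ of the intervals contain no directly causal variant. Suppose that the limiting profile satisfies $\lambda_k(F)<q$ and that*

$$
J\gg 1+\delta^{-1}+w\,\delta^{-2}M^{-1/(2k)}.
$$

*Then all intervals are reported with probability tending to one, whatever the linkage disequilibrium.*

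*Proof.* By the Markov property, $X_i^{\rm loc}$ is determined by $G_i$, the parental haplotypes and the inheritance at the endpoints of $\mathcal R_i$. It is therefore observed, and it is $\mathcal G_l$-measurable for $l\ne i$. Consequently the scores are uncorrelated, and their second-moment matrix has $\|\cdot\|_{2k}$ norm at most $wM^{-1/(2k)}$. If no variant in $\mathcal R_i$ affects the trait, then $Y$ is $\mathcal G_i$-measurable and $\mathbb E[X_i^{\rm loc}Y]=0$. Apply Theorems 1 and 2(A). ∎

## 3 Numerical Results

The values in this section are calculated from formulas. They are not simulation results.

### 3.1 Orders of some profiles

Take $\mathcal N=\{0\}$, $q=0.1$ and $\delta^2\asymp1/M$. In every row below, the limiting proportion of null loci is zero. The rows differ in how unevenly the GWAS overstates the effects.

| Profile $F$ | Bounds | Order | Trios |
|---|---|---|---|
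| Point mass at 1 | $\lambda_1=0$ | 1 | $M^{1/2}$ |
| Uniform on $[1/2,1]$ | $\lambda_1=1/28$ | 1 | $M^{1/2}$ |
| Equal masses at $1/3$ and $1$ | $\lambda_1=1/5,\ \lambda_2=0$ | 2 | $M^{3/4}$ |
| Uniform on $[0,1]$ | $\lambda_k=(k+1)^{-2}$ | 3 | $M^{5/6}$ |

### 3.2 Explicit constants when linkage disequilibrium is known

The constants in Definition 3 are too conservative for lists of present-day size. They improve greatly when the dependence among transmissions has a known bound, as it does in linkage equilibrium or in Corollary 1.

**Proposition 1.** *Suppose that the matrix with entries $\mathbb E[X_iX_l]/(\theta_i\theta_l)$ has largest eigenvalue at most $J/z^2$. Let $\bar x$ be the largest $x\ge0$ satisfying*

$$
x-U_2(V-1)\le\Big\{\frac{1-\alpha}{\alpha}\Big(\frac{4x}{Mz^2}+\frac{2J}{(J-1)Mz^4}\Big)\Big\}^{1/2},
$$

*or zero if there is none. With probability at least $1-\alpha$, the proportion of loci with $t_i\le0$ is at most $\bar x$.*

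*Proof.* Put $x=\|t-1\|_2^2$, which is at least that proportion. Since $|Y|\le1$, the covariance matrix of $V_j$ is at most $(J/z^2)I$. Equation (6) of Appendix A.3, with $r=2$, then bounds the variance of $U_2(V-1)$ by $4x/(Mz^2)+2J/((J-1)Mz^4)$. Its mean is $x$. Cantelli's inequality completes the proof. ∎

For a balanced binary trait in linkage equilibrium, $z$ is approximately the predicted $z$-score of the weakest locus. Take $M=10^4$, $\alpha=0.05$, $z=1$ and $J$ large. If $U_2(V-1)=0$, its expected value for an accurate GWAS, then $\bar x\approx0.066$. More than 9,300 loci are certified, although each has an expected $z$-score of one.

For comparison, suppose that these loci have equal, accurately predicted effects and jointly explain 40% of the trait variance. Normal approximations to power give the following sample sizes. The last two rows use one-sided tests.

| Goal | $z^2$ | Trios |
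|---|---|---|
| Obtain $\bar x\le0.1$ with probability 0.9 | 0.85 | 43,000 |
| Find 90% of loci by Benjamini–Hochberg at level 0.1 | 6.9 | 340,000 |
| Find 90% of loci by Bonferroni at level 0.05 | 32 | 1,600,000 |

## 4 Discussion

A trio study that cannot detect any single locus can still establish that nearly all of a GWAS list has causal transmission effects. The GWAS affects only the power of the analysis, since the error guarantee comes from random sampling and meiosis. For profiles of order $k$, Theorems 2 and 3 determine the required sample size up to constant factors.

The guarantee concerns the list as a whole and does not single out any locus. The saving also requires that most of the list be real. When the null proportion exceeds $q$, Theorem 3 shows that order $\delta^{-2}$ trios are needed. When it is below $q$, uneven confounding raises the exponent in discrete steps, even if every locus is causal.

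As in [1], transmission distortion or unmodeled selection on the child's genotype would undermine the causal interpretation. Our lower bound assumes that $M\delta^2$ is below a constant, and it does not settle the boundary levels $q=\lambda_k(F)$. We have not determined the best constants, which will matter in applications.

# Appendices

## A Theory

### A.1 Proof of Lemma 1

Let $A_i^s$ be the allele transmitted by parent $s$. Then $X_i=\sum_s(A_i^s-\frac12)\,\mathcal I(Z_i^s=1)$. Fix $s$. Condition on $\Omega$, on the unordered pair formed by the chromosome containing $i$ that this parent transmitted and its complement, and on all other transmissions. Both potential outcomes are then fixed. On the event $Z_i^s=1$, Assumption 2 makes $A_i^s$ a fair coin. The conditional mean of $(A_i^s-\frac12)Y$ is therefore $\{Y_i^s(1)-Y_i^s(0)\}/4$. Take expectations and sum over $s$. ∎

### A.2 Proof of Lemma 2

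Monotonicity, $\lambda_0=1$ and $\lambda_k\ge F(\mathcal N)$ follow from the definition. Let $F$ be supported in $[-a,a]$ with $a>0$, and let $\varepsilon>0$. Because $\mathcal N$ is closed, there is a continuous $f\ge\mathcal I_{\mathcal N}$ with $\int f\,dF\le F(\mathcal N)+\varepsilon$. Choose a polynomial $p$ with $f\le p\le f+\varepsilon$ on $[-3a,3a]$.

For large $n$, we have $(t/2a)^{2n}\ge1+|p(t)|$ outside that interval. Then $p+(t/2a)^{2n}\ge\mathcal I_{\mathcal N}$ on $\mathbb R$, and its integral is at most $F(\mathcal N)+2\varepsilon+4^{-n}$. ∎

### A.3 Proof of Lemma 3

Expand each product around $b$. Using $\binom{J-a}{r-a}/\binom Jr=\binom ra/\binom Ja$, we obtain

$$
U_r(W)=\sum_{a=0}^r\frac{\binom ra}{\binom Ja}\sum_{|A|=a}\frac1n\sum_i b_i^{r-a}\prod_{j\in A}(W_{ij}-b_i),
$$

where $A$ ranges over subsets of the trios. The term $a=0$ is the stated mean. The other terms have mean zero and are orthogonal for distinct $A$. Hence

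$$
\mathbb V(U_r(W))=\sum_{a=1}^r\frac{\binom ra^2}{\binom Ja}\ \frac1{n^2}\sum_{i,l}(b_ib_l)^{r-a}\,\Sigma_{il}^{\,a}.\tag{6}
$$

Write $\circ$ for the entrywise product. By the Schur product theorem,

$$
S^{\circ a}-\Sigma^{\circ a}=\sum_{j=0}^{a-1}S^{\circ j}\circ(S-\Sigma)\circ\Sigma^{\circ(a-1-j)}\succeq0 .
$$

Replacing $\Sigma$ by $S$ can therefore only increase (6). Hölder's inequality gives

$$
\frac1{n^2}\sum_{i,l}|b_ib_l|^{r-a}|S_{il}|^a\le\|b\|_r^{2(r-a)}\|S\|_r^a\le\|b\|_d^{2(r-a)}\|S\|_d^a .
$$

Finally, $\binom ra/\binom Ja\le(r/J)^a$. The binomial theorem gives the result. ∎

### A.4 Proof of Lemma 4

Let $h=M^{-1}\sum_i\prod_{j=1}^dV_{ij}$, so that $|h|\le\delta^{-d}$. The statistic $U_d(V\otimes V)$ is the average of $h^2$ over all choices of $d$ trios. Since $d$ is even, independence gives $\mathbb E[h^2]=s_d^d$.

(A) We may assume that $s_d>0$. The mean of $V_j\otimes V_j$ has norm $s_d$. Its second-moment matrix $S'$ satisfies

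$$
\|S'\|_d^d=\frac1{M^4}\sum_{i,l,i',l'}\big(\mathbb E[V_{i1}V_{l1}V_{i'1}V_{l'1}]\big)^d=\mathbb E[h^4]\le\delta^{-2d}s_d^d .
$$

Lemma 3 now gives the self-bounding inequality

$$
\mathbb V\big(U_d(V\otimes V)\big)\le s_d^{2d}\Big\{\Big(1+\frac d{J\delta^2s_d}\Big)^d-1\Big\}.
$$

If $s_d\le8d^2/(\gamma J\delta^2)$, then (2) always holds. Otherwise the expression in braces is at most $e^{\gamma/8}-1\le\gamma/4$. Chebyshev's inequality then gives $\mathbb P(U_d(V\otimes V)<s_d^d/2)\le\gamma$.

(B) The factor $\prod_jY_j$ is common to all terms of $h$ and is at most one in absolute value. Therefore

$$
s_d^d\le\mathbb E\Big[\Big(\frac1M\sum_i\theta_i^{-d}\prod_{j=1}^dX_{ij}\Big)^2\Big]=\frac1{M^2}\sum_{i,l}\frac{(\mathbb E[X_iX_l])^d}{(\theta_i\theta_l)^d}\le\delta^{-2d}\|\mathbb E[XX^{\mathsf T}]\|_d^d .\qquad∎
$$

### A.5 Proof of Lemma 5

Given the inheritance pattern, the transmitted and untransmitted values are a fixed rearrangement of independent standard normal variables. They are thus independent standard normal variables, independent of that pattern. In particular, $L=\beta\sum_ig_i+R$ is standard normal.

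For jointly standard normal variables with correlation $\rho$, the product of their signs has mean $(2/\pi)\arcsin\rho$. The correlation of $L$ with a transmitted value at locus $i$ is $\sin(\pi\delta)$, and with an untransmitted value it is $\sin(\pi\delta(1-t_i))$. Both angles lie in $[-\pi/2,\pi/2]$. The corresponding sign products therefore have means $2\delta$ and $2\delta(1-t_i)$.

Now $G_i-1$ is half the sum of the two transmitted signs. Also, $X_i$ is one quarter of the difference between that sum and the sum of the two untransmitted signs. These facts give (A).

The variable $R$ is $\mathrm{Normal}(0,v)$ for every $t$ and is independent of the transmitted values, which gives (B). For (C), take as the additional variables the inheritance pattern, the transmitted values, and the differences between the two untransmitted values at each locus. ∎

### A.6 Proof of Lemma 6

Write $\mu(\nu)=(\int t\,d\nu,\dots,\int t^{2k-1}d\nu)$. Consider the convex set

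$$
K=\{(\mu(\nu),y):\ \nu\text{ a finitely supported distribution},\ y\le\nu(\mathcal N)\}\subset\mathbb R^{2k}.
$$

We claim that $(\mu(F),q')$ is an interior point of $K$. If it is not, there is a nonzero pair $(a,b)$ with

$$
a\cdot x+by\le a\cdot\mu(F)+bq'\qquad\text{for all }(x,y)\in K.
$$

Letting $y\to-\infty$ shows that $b\ge0$. Taking $\nu$ to be a point mass shows that

$$
Q(t):=a\cdot\mu(F)+bq'-\sum_{r=1}^{2k-1}a_rt^r\ \ge\ b\,\mathcal I_{\mathcal N}(t)\qquad\text{for all }t.
$$

Thus $Q$ is nonnegative, so its degree is at most $2k-2$. Also $\int Q\,dF=bq'$. If $b>0$, the polynomial $Q/b$ gives $\lambda_{k-1}(F)\le q'$, a contradiction.

If $b=0$, then $Q$ is nonconstant and $F$ is supported on its real zeros. Let $p$ be the polynomial of least degree that equals $\mathcal I_{\mathcal N}+\varepsilon$ at these zeros. Then $\deg p<\deg Q$. Since $\mathcal N$ is closed, $p\ge\mathcal I_{\mathcal N}$ on a neighborhood of the zeros. Outside that neighborhood, $(1+|p|)/Q$ is bounded. Hence $p+CQ\ge\mathcal I_{\mathcal N}$ for large $C$, and $\lambda_{k-1}(F)\le F(\mathcal N)+\varepsilon$. For small $\varepsilon$ this is again a contradiction, which proves the claim.

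Choose a nondegenerate simplex in $K$ with $(\mu(F),q')$ in its interior. Write its vertices as $(\mu(\nu_l),y_l)$, and let $E$ be the union of the supports of the $\nu_l$. As $\delta\to0$, the function

$$
\phi_\delta(t)=1-\frac{\sin(\pi\delta(1-t))}{\pi\delta}
$$

converges to $t$ uniformly on compact sets. Replace the moments of $t$ by those of $\phi_\delta(t)$, both in the vertices and in the interior point. For small $\delta$, the barycentric coordinates $w_l$ of that point remain positive.

Then $\nu_\delta=\sum_lw_l\nu_l$ matches the first $2k-1$ moments of $\phi_\delta$ under $F$, and $\nu_\delta(\mathcal N)\ge\sum_lw_ly_l=q'$. The sine is an affine function of $\phi_\delta$, so its moments match as well. ∎

### A.7 Proof of Lemma 7

In this proof, $n_i$, $e$ and $R$ are vectors in $\mathbb R^J$ with one coordinate per trio. For $u\in[0,1]$, put

$$
\Delta=H_1-H_0,\qquad H_u=H_0+u\Delta,\qquad \sigma_u^2=v-M\int b^2\,H_u(db)\in[\tfrac12,1].
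$$

Let $\mathbb E_u$ refer to the model in which the $\eta_i$ are drawn independently from $H_u$ and $R=\sum_i\eta_in_i+\sigma_ue$.

**Fixing the noise variance.** Under $P_{H_u}$ the noise variance is instead $\sigma^2=v-|\eta|^2$. We have $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. The Kullback–Leibler divergence between the two models, given $(\eta,n)$, is thus at most $2J(\sigma^2-\sigma_u^2)^2$. Its mean is at most $2JMc^4\le Jc^2/2$. By Pinsker's inequality, the two models differ in total variation by at most $\sqrt{Jc^2}/2$.

It remains to bound $|f(1)-f(0)|$, where $f(u)=\mathbb E_u[\varphi(n,R)]$ and $0\le\varphi\le1$.

**Differentiating along the path.** Replacing $\eta_i$ by $b$ has the same effect on $R$ as shifting $e$ by $xn_i$, where $x=(b-\eta_i)/\sigma_u$. Define

$$
\psi_i=\int\exp\big(x\,n_i\cdot e-\tfrac12x^2|n_i|^2\big)\,\Delta(db),\qquad \chi=\frac{|e|^2-J}{2\sigma_u^2}\int b^2\,\Delta(db).
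$$

By the Gaussian change of measure, differentiating the $i$th factor of $H_u^{\otimes M}$ contributes $\mathbb E_u[\varphi\psi_i]$ to $f'(u)$. Differentiating $\sigma_u^2$ contributes $-M\,\mathbb E_u[\varphi\chi]$. Hence

$$
f'(u)=\mathbb E_u\Big[\varphi\sum_{i=1}^M(\psi_i-\chi)\Big].
$$

Given $e$, the $\psi_i$ are independent and identically distributed, and $\chi$ is fixed. Writing $\bar\psi=\mathbb E_u[\psi_1\mid e]$, the Cauchy–Schwarz inequality gives

$$
f'(u)^2\le M\,\mathbb E_u[\psi_1^2]+M^2\,\mathbb E_u[(\bar\psi-\chi)^2].\tag{7}
$$

**Hermite expansion.** Define $h_r$ by

$$
\exp\big(x\,y\cdot e-\tfrac12x^2|y|^2\big)=\sum_{r\ge0}\frac{x^r}{r!}h_r(y,e),\qquad y\in\mathbb R^J.
$$

Multiplying two such series and integrating over $e$ gives

$$
\mathbb E[h_r(y,e)h_{r'}(y',e)]=\mathcal I(r=r')\,r!\,(y\cdot y')^r.
$$

We have

$$
\psi_1=\sum_r\frac{a_r(\eta_1)}{r!}h_r(n_1,e),\qquad a_r(\eta_1)=\int\Big(\frac{b-\eta_1}{\sigma_u}\Big)^r\Delta(db).
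$$

Moment matching gives $a_r=0$ for $r<2k$. With $\zeta=8c^2$, we also have $|a_r|\le2\zeta^{r/2}$ and $2J\zeta\le1/2$. Since

$$
\mathbb E|n_1|^{2r}=\prod_{l=0}^{r-1}(J+2l)\le(2J)^r\,r!,
$$

the series converges in $L^2$, and

$$
\mathbb E_u[\psi_1^2]\le4\sum_{r\ge2k}(2J\zeta)^r\le8(2J\zeta)^{2k}.\tag{8}
$$

Next take the conditional expectation of the series given $e$. Odd terms vanish by the symmetry $n_1\mapsto-n_1$. Because $\Delta$ has zero mass and zero mean, $a_2=\sigma_u^{-2}\int b^2\,\Delta(db)$. Also $\mathbb E[h_2(n_1,e)\mid e]=|e|^2-J$. The term $r=2$ is therefore exactly $\chi$, and

$$
\mathbb E_u[(\bar\psi-\chi)^2]=\sum_{l\ge2}\frac{(\mathbb E_u a_{2l})^2}{(2l)!}\ \mathbb E[(n_1\cdot n')^{2l}],
$$

where $n'$ is an independent copy of $n_1$. Now

$$
\mathbb E[(n_1\cdot n')^{2l}]=(2l-1)!!\ \mathbb E|n_1|^{2l}\le(2l)!\,J^l,
$$

and $J\zeta^2\le1/2$. Hence

$$
\mathbb E_u[(\bar\psi-\chi)^2]\le4\sum_{l\ge2}(J\zeta^2)^l\le8(J\zeta^2)^2.\tag{9}
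$$

Since $M\zeta\le2$, Equations (7)–(9) give

$$
|f'(u)|\le\sqrt{8M}\,(2J\zeta)^k+\sqrt{32}\,J\zeta .
$$

Integrate over $u$, and add the errors from fixing the noise variance at $u=0$ and $u=1$. ∎

### A.8 Proof of Lemma 8

Compare the law of $(n,R)$ for one trio with the reference law under which $R\sim\mathrm{Normal}(0,v)$ is independent of $n$. Since $\sigma^2+|\eta|^2=v$, the Kullback–Leibler divergence is

$$
\tfrac12\log(v/\sigma^2)\le\frac{|\eta|^2}{2\sigma^2}\le Mc^2.
$$

By Lemma 5(C), the mutual information between $t$ and $D$ is therefore at most $JMc^2$.

Let $\mathcal E$ be the event in the lemma. If $t$ and $D$ were independent with their actual marginal laws, Hoeffding's inequality, applied conditionally on $D$, would give $\mathcal E$ a probability

$$
p_0\le\exp\{-2(q'-q)^2\varepsilon M\}.
$$

The data processing inequality for the indicator of $\mathcal E$ bounds the mutual information below by $\mathbb P(\mathcal E)\log(1/p_0)-\log2$. Combining the two bounds proves the lemma. ∎
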